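# Exact Worst-Case Tracking Rates of Non-Parametric Neuro-Adaptive Control on Repeated Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The neuro-adaptive policy of Verginis, Xu and Topcu steers an unknown second-order system to a prefix–suffix plan asymptotically. This guarantee does not say when violations of the task stop. We determine the worst-case decay of the position error. It is an explicit function $E(t)$, obtained by counting the repetitions of the suffix after which the *residual*, the network's error along the plan, nearly recurs.

Suppose that the dynamics, network and residual are Lipschitz and that the input matrix is uniformly positive definite. Then every bounded solution has position error $O(E(t))$, provided that the damping gain is large enough or that the residual spends a vanishing fraction of time near its maximal size. Conversely, for every recurrence pattern with $E(t)\to0$, one scalar system rules out an $o(E(t))$ error. It does so for all policies of the same form that have a bounded linear gain and a switching gain that starts from a given value and increases no faster than a given multiple of the velocity error.

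The rate is $t^{-3/2}$ for periodic residuals. With $N\ge1$ further frequencies it is $O(t^{-1/N})$ for every frequency vector, and this is sharp for almost every one. Without recurrence, convergence can be arbitrarily slow.

## 1 Introduction

Many tasks for autonomous systems never terminate. A manipulator, for instance, may have to revisit several points indefinitely, each within a deadline. A plan for such a task consists of a prefix and an endlessly repeated suffix. Verginis et al. (2021a) track such plans under unknown dynamics by adding two adaptive gains to a neural network trained off-line. They prove that the tracking error tends to zero, and they leave quantitative bounds, together with their bearing on the task, for future work.

Their analysis shows that the error is integrable, so violations of a task with positive margin are few. They can nevertheless be very late. The gains grow only when an error occurs, so a long stretch of perfect tracking can end as soon as the network's error exceeds its earlier values. How late this can happen depends on how closely the environment repeats itself.

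### 1.1 Contributions and Significance

We describe repetition by a modulus $D(j)$, which bounds the change of the residual after $j$ repetitions of the suffix. From $D$ we compute a rate $E(t)$. Theorem 1 bounds the position error by $O(E(t))$ for multi-input nonlinear systems, under Lipschitz assumptions and either of the two conditions in the abstract. Theorem 2 gives the matching lower bound for every $D$ with $E(t)\to0$, and it covers a class of adaptation laws.

Neither theorem needs a Diophantine condition or a nondegenerate peak of the residual. Periodic, quasi-periodic, almost periodic and non-recurrent residuals are all covered by one formula. The formula shows that near-resonant frequencies do no harm, while the number of frequencies does.

Corollary 2 identifies the cause of the slow rate. For periodic residuals, and for almost every frequency vector, an arbitrarily small open-loop increase of the switching gain restores exponential convergence.

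### 1.2 Related work

The closest works are Verginis et al. (2021a) and its multi-agent version (Verginis et al., 2021b), which give no rate. The law for the linear gain is the high-gain law of Willems and Byrnes (1984). The law for the switching gain is standard in adaptive sliding-mode control (Yoo and Chung, 1992; Huang et al., 2008).

Permanent sliding after a finite time has been asserted for the latter law; see the account in Plestan et al. (2010). Zhu and Khayati (2016) point out gaps in such arguments and estimate a reaching time. In our lower bound, sliding is lost infinitely often, even under a periodic disturbance. We know of no published worst-case decay rate for this law.

Jenkins et al. (2018) study a different kind of slow convergence, in model reference adaptive control. Funnel controllers can prescribe the decay of the error by means of reciprocal gains (Lee and Trenn, 2019; Berger et al., 2023). The policy studied here was designed to avoid such gains, and our lower bound does not cover them.

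The proofs borrow three classical devices: Dirichlet's pigeonhole argument, Skorokhod's reflection formula, and the gliding-hump construction.

## 2 Preliminaries and Problem Formulation

### 2.1 Repeated tasks

Let $p_d$ be a prefix–suffix plan for a task $G_{[0,\infty)}\psi$, that is, "$\psi$ holds at all times". We take the duration of the suffix as the unit of time, which only rescales the dynamics and the gains. The interval $[j,j+1]$ is called *lap* $j$.

The plan has *margin* $\varepsilon$ if, for every $t$, each signal that stays within $\varepsilon$ of $p_d$ on $[t,\infty)$ satisfies $\psi$ at $t$. Then $x$ cannot violate $\psi$ after
$$t_\varepsilon=\sup\{t:|x(t)-p_d(t)|>\varepsilon\}.$$
For $p_d=0$ and $\psi=(|x|\le\varepsilon)$, violations end exactly at $t_\varepsilon$.

### 2.2 Problem Statement

Let $\bar x=(x,\dot x)\in\mathbb R^{2n}$ and
$$\ddot x=f(\bar x,t)+g(\bar x,t)u. \tag{1}$$
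Put $e=x-p_d$ and $e_v=\dot e+k_1e$. The policy of Verginis et al. (2021a) is
$$u=u_{\rm nn}(\bar x,t)-(k_2+\hat\ell_1)e_v-\hat\ell_2\hat e_v,\qquad \dot{\hat\ell}_1=k_{\ell_1}|e_v|^2,\qquad \dot{\hat\ell}_2=k_{\ell_2}|e_v|, \tag{2}$$
with positive gains and $\hat\ell_1(0),\hat\ell_2(0)>0$. Solutions are taken in Filippov's sense: $|\hat e_v|\le1$, and $\hat e_v=e_v/|e_v|$ when $e_v\ne0$.

**Assumption 1.** The signal $\bar p_d=(p_d,\dot p_d)$ is bounded and Lipschitz. The maps $f,g,u_{\rm nn}$ are bounded and Lipschitz on $\mathcal K\times[0,\infty)$ for every compact $\mathcal K$. There is $\underline g>0$ such that $\xi^\top g\,\xi\ge\underline g|\xi|^2$ everywhere. The matrix $g$ need not be symmetric.

A solution is *bounded* if $\bar x,\hat\ell_1,\hat\ell_2$ are bounded on $[0,\infty)$. Under Assumption 1, Theorem 1 of Verginis et al. (2021a) shows that every solution is bounded if, for some constants $d$ and $B$,
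$$|f+gu_{\rm nn}|\le d|\bar x|+B. \tag{3}$$
Our upper bound applies to each bounded solution, whether or not (3) holds.

The *residual* is the difference between the network's output and the input that follows the plan exactly:
$$w(t)=u_{\rm nn}(\bar p_d,t)-g(\bar p_d,t)^{-1}\big(\ddot p_d-f(\bar p_d,t)\big),\qquad \ell^*=\limsup_{t\to\infty}|w(t)|.$$
A *recurrence modulus* is an even, subadditive function $D:\mathbb Z\to[0,1]$ with $D(0)=0$.

**Assumption 2.** There are $L,t_0$ and a recurrence modulus $D$ such that, for all $t,t'\ge t_0$ and $j\in\mathbb N$,
$$|w(t)-w(t')|\le L|t-t'|,\qquad |w(t+j)-w(t)|\le L\,D(j).$$

The second inequality excludes no bounded residual, since $D(j)$ can be taken proportional to $\sup_{t\ge t_0}|w(t+|j|)-w(t)|$. Our goal is to find, for each $D$, the best decay rate of $e$ that can be guaranteed.

## 3 Main Results

### 3.1 The rate function

Count the near-repetitions up to time $t$ by
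$$R(t,r)=\#\{j\in\mathbb Z\cap[0,t]:D(j)<r\}\ge1\qquad(r>0).$$
Call $r$ *admissible at $t$* if $r^2R(t,r)\le1$, and define
$$\boxed{\;E(t)=\sup\Big\{\frac{r}{R(t,r)}\;:\;r>0,\ r^2R(t,r)\le1\Big\}.\;} \tag{4}$$

The formula has a simple interpretation. If the residual exceeds the switching gain by $r$ for a time $h$, then both the position error and the increase of the gain are of order $rh^2$. A similar excess has already occurred on about $R(t,r)$ earlier laps, so it survives only if $h^2R\lesssim1$. A Lipschitz residual also forces $r\lesssim h$. Maximizing $rh^2$ under these two constraints gives (4).

**Proposition 1.** The function $E$ is nonincreasing, and for $t\ge1$,
$$E(2t)\ge \tfrac14E(t),\qquad (t+1)^{-3/2}\le E(t)\le1,\qquad E(t)\ge\min_{1\le j\le t}D(j).$$
Moreover, $E(t)\to0$ if and only if $\inf_{j\ge1}D(j)=0$.

### 3.2 Upper bound

We say that $w$ has a *thin maximum* if the following holds. For every $\theta>0$ there are $\epsilon,H>0$ such that the set $\{|w|>\ell^*-\epsilon\}$ has measure at most $\theta H$ in every interval of length $H$ in $[t_0,\infty)$.

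**Theorem 1.** Let Assumptions 1 and 2 hold. There is a constant $k^*$, depending only on $f,g,u_{\rm nn},p_d,k_1$, with the following property. If $k_2\ge k^*$, or if $w$ has a thin maximum, then every bounded solution of (1), (2) satisfies
$$|e(t)|+\int_{t-1}^{t}|e_v(\tau)|\,d\tau=O(E(t)).$$

In the second case, all positive gains are allowed.

### 3.3 Lower bound

The lower bound applies to all policies of the form
$$u=u_{\rm nn}-\kappa(t)e_v-\ell(t)\hat e_v,\qquad \ell(0)=\ell_0,\qquad 0\le\dot\ell\le\gamma|e_v|. \tag{5}$$
Here $\kappa\ge0$ is bounded and measurable, and $\ell$ is locally absolutely continuous. Both may be generated by any mechanism.

**Theorem 2.** Fix a recurrence modulus $D$ and constants $k_1,\gamma,\ell_0>0$. Let $\phi(q)\to0$ satisfy $0<\phi(q)\le E(q)$ for $q\in\mathbb N$. There is a bounded $w$, satisfying Assumption 2 with $L=1$ and $t_0=0$, such that the scalar system
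$$\ddot x=-k_1\dot x+w(t)+u,\qquad u_{\rm nn}=0,\quad p_d=0,\quad \bar x(0)=0, \tag{6}$$
obeys, under every policy (5),
$$\limsup_{q\to\infty}\ \frac1{\phi(q)}\max_{t\in[q,q+1]}|e(t)|>0.$$

System (6) starts on the plan, has residual $w$, and satisfies Assumption 1 and (3). Hence (2) is an instance of (5), with $\gamma=k_{\ell_2}$ and $\ell_0=\hat\ell_2(0)$. The system does not depend on $k_2$, so both theorems apply to it once $k_2\ge k^*$. If $E(t)\to0$, the choice $\phi=E$ shows that $O$ cannot be replaced by $o$ in Theorem 1.

### 3.4 Finitely many frequencies

Call $w$ *quasi-periodic with frequency vector* $\omega\in\mathbb R^N$ if $w(t)=W(t,\omega t)$ for $t\ge t_0$, where $W$ is Lipschitz on $\mathbb R^{1+N}/\mathbb Z^{1+N}$. The case $N=0$ is the periodic one. Assumption 2 then holds with $D(j)=\langle j\omega\rangle$, where $\langle\cdot\rangle$ is the sup-norm distance to $\mathbb Z^N$.

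**Corollary 1.** Let $w$ be quasi-periodic and let the hypotheses of Theorem 1 hold. Every bounded solution satisfies the following bounds, as $t\to\infty$ and $\varepsilon\to0$.

| Frequencies | Position error | $t_\varepsilon$ | Sharp for |
|---|---|---|---|
| $N=0$, or $\omega\in\mathbb Q^N$ | $O(t^{-3/2})$ | $O(\varepsilon^{-2/3})$ | all such cases |
| $N\ge1$, any $\omega$ | $O(t^{-1/N})$ | $O(\varepsilon^{-N})$ | almost every $\omega$; every irrational $\omega$ if $N=1$ |

Here "sharp" means that, for all gains and initial gains, some system (6) with a quasi-periodic residual of that frequency vector violates the corresponding $o(\cdot)$ bounds.

The restriction $\dot\ell\le\gamma|e_v|$ in (5) cannot be dropped.

**Corollary 2.** Let Assumption 1 hold. Let $w$ be quasi-periodic, with $N=0$ or with $\omega$ outside a fixed null set. For any $b_0>0$, add the term
$$-b_0\Big(1-\frac1{\log(t+3)}\Big)\hat e_v$$
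to the input in (2). Then, for all positive gains, every bounded solution has $e_v\equiv0$ after a finite time, and $e$ decays exponentially. Under (3), every solution is bounded.

## 4 Examples

**ReLU networks with a time input.** The networks of Verginis et al. (2021a) are piecewise affine in $(\bar x,t)$. Suppose that such a network is bounded on $\mathcal K\times[0,\infty)$ for a box $\mathcal K$ containing the plan, as Assumption 1 requires. Every unbounded polyhedral piece of this set contains a ray in the $t$-direction, so the network has zero slope in $t$ on that piece. There are finitely many pieces, and hence the network is eventually independent of $t$ on $\mathcal K$.

The residual is therefore quasi-periodic if $\ddot p_d$ is Lipschitz and $f,g$ depend on time only as Lipschitz functions of $N$ sinusoids. The manipulator model in that paper has $N=6$. By unique ergodicity, the maximum is thin whenever $|W|$, restricted to the closure of the orbit $(t,\omega t)$, attains its maximum on a set of Haar measure zero.

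**Infinitely many frequencies.** Let $D(j)=\sup_k2^{-k}\langle j\omega_k\rangle$, with $\omega_k$ independent and uniform on $[0,1]$. For each $N$, we have $D(j)\ge2^{-N}\langle j(\omega_1,\dots,\omega_N)\rangle$. Proposition 1 and the proof of Corollary 1 give $\limsup t^{1/N}E(t)>0$ for all $N$, almost surely. No polynomial rate can be guaranteed.

**No recurrence.** If $D(j)=1$ for $j\ne0$, then $E\equiv1$. By Theorem 2, convergence under (3) alone can be arbitrarily slow.

## 5 Discussion and Limitations

The constants in Theorem 1 depend on the solution, so the theorem does not certify a particular finite deadline. It bounds $e_v$ only in the mean over a lap. It leaves open the case in which $k_2$ is small and the maximum is not thin.

Sharpness is meant in the worst case. The extremal quasi-periodic residual is a Lipschitz function of the phases, and particular residuals may give faster decay. We do not treat the unicycle extension, measurement noise or sampling.

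## 6 Conclusion and Future Work

Under the conditions of Theorem 1, the worst-case position error of the neuro-adaptive policy is determined by the near-repetitions of the residual, through (4). Redesigning the gains within the class (5) does not improve it. The corresponding law for the peak velocity error remains open.

## 7 Reproducibility statement

No result relies on numerical experiments. All proofs are given in Appendix A.

## A Appendix

### Notation

Write $s=e_v$ and $\hat s=\hat e_v$. For policy (2), write $\ell=\hat\ell_2$, $\gamma=k_{\ell_2}$ and $\kappa=k_2+\hat\ell_1$. Differential relations hold almost everywhere. We use freely that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set. The letter $C$ denotes constants independent of time.

### Reduction to scalar inequalities

Fix a bounded solution. Then $s$ is integrable and Lipschitz, so $s\to0$ and $e\to0$. The only properties of $\ell$ that we use are that it is positive, has a finite limit $\ell_\infty$, and satisfies $\gamma|s|\le\dot\ell\to0$. Put $\zeta=|w|-\ell$.

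**Lemma 1.** We have $\ell_\infty\ge\ell^*$. Moreover, there are $t_1\ge t_0$ and Lipschitz functions $y,Y$ on $[t_1,\infty)$ such that
$$0\le y\le C_0|s|,\qquad \dot y\ge\zeta-C(|e|+|s|), \tag{7}$$
$$c_0|s|\le Y\le C_0|s|,\qquad \dot Y\le\zeta+C_0(|e|+|s|)-k_2|s|\quad\text{on }\{s\ne0\}. \tag{8}$$
The constants $c_0,C_0>0$ depend only on $f,g,u_{\rm nn},p_d,k_1,\ell_\infty$.

*Proof.* The $O(\cdot)$ constants in this proof depend only on the listed data. Let $G(t)=g(\bar p_d,t)$ and $M=G^{-1}$. Both are bounded and Lipschitz. There are $m_0,m_1>0$ with $\|M\|\le m_1$ and $\xi^\top M\xi\ge m_0|\xi|^2$ for all $\xi$.

With $F=f+gu_{\rm nn}$, the closed loop is
$$M\dot s=w-\ell\hat s+\xi,\qquad \xi=\eta-\kappa s, \tag{9}$$
where
$$G\eta=F(\bar x,t)-F(\bar p_d,t)-\big(g(\bar x,t)-G\big)(\kappa s+\ell\hat s)+k_1\dot e.$$
For large $t$ we have $|e|+|s|\le1$ and $\kappa|s|\le1$. Hence $\eta=O(|e|+|s|)$, and eventually $|\xi|^2\le|e|+|s|$.

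Integrate (9) over $[t,t+h]$. After integration by parts, the left side tends to zero as $t\to\infty$. Thus $|w(t)|\le\ell_\infty+Lh+o(1)$ for each $h>0$, which gives $\ell^*\le\ell_\infty$.

Let $v=w/\ell$. Then $\limsup|v|\le1$, and $\dot v=O(1)$ for large $t$. Put $\chi=v-\hat s$, so that $M\dot s=\ell\chi+\xi$. On $\{s\ne0\}$,
$$v^\top\chi=(|v|-1)+\tfrac12(|v|-1)^2+\tfrac12|\chi|^2,\qquad (|v|-1)^2\le|\chi|^2.$$
Therefore
$$\zeta+\tfrac\ell2|\chi|^2\le\ell\,v^\top\chi\le\zeta+\ell|\chi|^2. \tag{10}$$
With $K=\max\{2/\underline g,\ m_1^2/m_0\}$, define
$$y_0=v^\top Ms,\qquad y=\max\{y_0,0\},\qquad Y=y_0+K(|s|-v^\top s).$$
All three functions are $O(|s|)$.

*Proof of (8).* For $s\ne0$ and large $t$,
$$\frac{Y}{|s|}\ge m_0-m_1|\chi|+\frac K2\big(|\chi|^2+1-|v|^2\big)\ge m_0-\frac{m_1^2}{2K}-o(1)\ge\frac{m_0}3.$$
By (10) and $K\underline g\ge2$,
$$\begin{aligned}\dot Y&=\ell v^\top\chi+v^\top\xi-K\chi^\top G(\ell\chi+\xi)+O(|s|)\\&\le\zeta-\ell|\chi|^2+\hat s^\top\xi+\chi^\top(I-KG)\xi+O(|s|)\\&\le\zeta+\hat s^\top\xi+O(|\xi|^2+|s|).\end{aligned}$$
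Since $\hat s^\top\xi\le|\eta|-k_2|s|$, this proves (8).

*Proof of (7).* On $\{s\ne0\}$, (10) gives
$$\dot y_0\ge\zeta+\tfrac\ell2|\chi|^2-C(|e|+|s|). \tag{11}$$
On $\{s=0\}$ we have $\dot s=0$, so (9) gives $\zeta\le|\eta|$. These two facts prove (7) on $\{y_0\ge0\}$. It remains to show that, for large $t$, $y_0(t)<0$ implies $\zeta(t)<0$.

Where $y_0<0$, we have $|\chi|>m_0/m_1$. At large times, (11) then yields $\dot y_0\ge\zeta+2c_1$ for a fixed $c_1>0$. Suppose that $y_0(t)<0$ and $\zeta(t)\ge0$. Since $\zeta$ is Lipschitz, $\zeta\ge-c_1$ on $[t-h,t]$ for a fixed $h>0$. On this interval, $y_0$ increases at rate at least $c_1$ wherever it is negative. It is therefore negative throughout, and $y_0(t-h)\le-c_1h$. This is impossible for large $t$, because $y_0\to0$. ∎

### A recurrence lemma

Put $\Lambda=\ell-\frac\gamma2|e|$. Since $\frac{d}{dt}|e|\le|s|-k_1|e|$,
$$\dot\Lambda\ge\tfrac\gamma2\big(|s|+k_1|e|\big)\ge0.$$
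Define
$$z=|w|-\Lambda=\zeta+\tfrac\gamma2|e|,\qquad S(t)=\max_{0\le h\le1/2}\int_{t-h}^tz,\qquad P(t)=\int_{t-1/2}^tS.$$
By (7), $S(t)\le C_0|s(t)|+C\int_{t-1/2}^t(|e|+|s|)$. Hence there is $C_1$ such that
$$P(t)\le C_1\big(\Lambda(t)-\Lambda(t-1)\big)\qquad(t\ge t_1+1). \tag{12}$$

**Lemma 2.** We have $P(t)=O(E(t))$ and $\max\{z(t),0\}^3=O(E(t))$.

*Proof.* Enlarge $L$ so that $L\ge1$ and $z\le L$. Suppose $z(t)\ge\epsilon>0$. Since $\Lambda$ is nondecreasing, $z\ge\epsilon/2$ on $[t-\epsilon/(2L),t]$. Thus
$$z(t)\ge\epsilon\quad\Longrightarrow\quad P(t)\ge\epsilon^3/(16L^2). \tag{13}$$
It therefore suffices to prove the first claim.

*Step 1: a fixed average.* Fix $t^*\ge2(t_1+2)$ with $P(t^*)>0$. For $b\in[0,\frac12]$, let $h(b)$ be the least maximizer in $S(t^*-b)$. This function is lower semicontinuous, hence measurable. Put
$$\mu=\int_0^{1/2}h(b)\,db\in(0,\tfrac14],\qquad Z(t)=\frac1\mu\int_0^{1/2}\int_{t-b-h(b)}^{t-b}z(\tau)\,d\tau\,db.$$
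Then $Z(t)$ is an average of $z$ over $[t-1,t]$, with weights that do not depend on $t$. Also $\mu Z(t)\le P(t)$, with equality at $t^*$.

Let $m(\epsilon)=\max\{\mu,\epsilon^2\}$ and $c_2=1/(128L^2C_1)$. If $Z(t)\ge\epsilon/2$, then $P(t)\ge\mu\epsilon/2$, and $z\ge\epsilon/2$ somewhere in $[t-1,t]$. By (12) and (13), for $t\ge t_1+2$,
$$Z(t)\ge\epsilon/2\quad\Longrightarrow\quad\Lambda(t)-\Lambda(t-2)\ge c_2\,\epsilon\,m(\epsilon). \tag{14}$$

*Step 2: doubling backwards in time.* Suppose $Z(t)\ge\epsilon>0$, so that $\epsilon\le L$. Put
$$J(\epsilon)=2+\Big\lceil\frac4{c_2m(\epsilon)}\Big\rceil\le\frac{C_2}{m(\epsilon)},\qquad C_2=3L^2+\frac4{c_2}.$$
Let $0<\tau_1<\dots<\tau_J$, with $J=J(\epsilon)$, be integers such that $D(\tau_i)\le\epsilon/(2L)$ and $t-\tau_J\ge t_1+2$. We claim that $Z(t-\tau_J)\ge2\epsilon$.

Assumption 2 and the monotonicity of $\Lambda$ give
$$Z(t-\tau_i)\ge\tfrac\epsilon2+\Lambda(t-1)-\Lambda(t-\tau_i)\ge\tfrac\epsilon2. \tag{15}$$
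The intervals $[t-\tau_i-2,t-\tau_i]$ with $i\le J-2$ lie in $[t-\tau_J,t-1]$. They cover almost every point at most twice. By (14),
$$\Lambda(t-1)-\Lambda(t-\tau_J)\ge\tfrac12(J-2)\,c_2\,\epsilon\,m(\epsilon)\ge2\epsilon.$$
The claim follows from (15) with $i=J$.

*Step 3: finding the shifts.* Let $R=R(t^*,r)>J$. List the $R$ integers in $[0,t^*]$ with $D<r$ in increasing order. Some $J+1$ consecutive members of this list span a length of at most
$$\frac{t^*}{\lfloor(R-1)/J\rfloor}\le\frac{2t^*J}R.$$
Subtracting the first of them from the others gives integers $0<\tau_1<\dots<\tau_J\le2t^*J/R$ with $D(\tau_i)<2r$.

*Step 4: iteration.* Let $A=\max\{4L,4\sqrt{C_2}\}$, which does not depend on $t^*$. Suppose that $P(t^*)\ge A^3E(t^*)$. Put
$$\epsilon_k=2^kZ(t^*),\qquad r_k=\epsilon_k/A,\qquad R_k=R(t^*,r_k).$$
If $r_k$ is admissible at $t^*$, then
$$\frac1{m(\epsilon_k)R_k}\le\frac{E(t^*)}{\mu r_k}\le2^{-k}A^{-2}.$$
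For the remaining $k$, the number $r_k^2R_k$ exceeds $1$ and at least quadruples at each step. For these $k$ we use $1/(m(\epsilon_k)R_k)\le A^{-2}/(r_k^2R_k)$. Altogether,
$$\sum_{k\ge0}\frac{C_2}{m(\epsilon_k)R_k}\le\frac{4C_2}{A^2}\le\frac14.$$
In particular, $J(\epsilon_k)<R_k$ whenever $\epsilon_k\le L$. Also $2r_k\le\epsilon_k/(2L)$.

Starting from $t^*$, we can therefore apply Steps 3 and 2 for $k=0,1,2,\dots$ in turn. The backward shifts total at most $t^*/2$, so all times stay at least $t_1+2$. It follows that $Z$ takes a value at least $\epsilon_k$ for every $k$, contradicting $z\le L$. Hence $P(t^*)<A^3E(t^*)$. ∎

### Proof of Proposition 1

The count $R$ is nondecreasing in $t$, so $E$ is nonincreasing. Split $[0,2t]$ into two halves, and in each half subtract the least integer with $D<r/2$. This gives $R(2t,r/2)\le2R(t,r)$. Thus $r/2$ is admissible at $2t$ whenever $r$ is admissible at $t$, and $E(2t)\ge E(t)/4$.

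Every admissible $r$ is at most $1$, so $E\le1$. The two lower bounds follow by taking $r=(t+1)^{-1/2}$ and, when it is positive, $r=\min_{1\le j\le t}D(j)$. The second bound shows that $E\not\to0$ if $\inf_{j\ge1}D(j)>0$.

If this infimum is zero, subadditivity gives $R(t,r_0)\to\infty$ for every $r_0>0$. Since $E(t)\le\max\{r_0,1/R(t,r_0)\}$, we get $E\to0$. ∎

### Proof of Theorem 1

If $\ell_\infty>\ell^*$, then (8) bounds $\dot Y$ by a negative constant on $\{Y>0\}$ at large times. So $s\equiv0$ eventually, and $e$ decays exponentially, which suffices by Proposition 1. Assume from now on that $\ell_\infty=\ell^*$. Then $c_0$ and $C_0$ depend only on the data listed in the theorem.

We use one consequence of Proposition 1 twice. Convolving a bounded $O(E)$ quantity with an exponentially decaying kernel again gives $O(E)$. Indeed, $E(\tau)\le4E(t)$ for $\tau\ge t/2$, and earlier times contribute an exponentially small amount.

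Let $t_2=t_1+1$ and
$$\Sigma(t)=\max_{t_2\le t'\le t}\int_{t'}^t\exp(\tau-t)\,z(\tau)\,d\tau\ge0.$$
The function $\exp(t)\Sigma(t)-\int_{t_2}^t\exp(\tau)z(\tau)\,d\tau$ is nondecreasing, so $\dot\Sigma\ge z-\Sigma$. Cut $[t',t]$ at the points $t-i/2$ and apply the second mean value theorem on each piece. This gives
$$\Sigma(t)\le\sum_{i\ge0:\ t-i/2\ge t_2}\exp(-i/2)\,S(t-i/2).$$
By Lemma 2,
$$\int_{t-1/2}^t\Sigma=O(E(t)). \tag{16}$$

Let $X=\max\{Y-\Sigma,0\}$, so that $X/C_0\le|s|\le(X+\Sigma)/c_0$. On $\{X>0\}$ we have $s\ne0$. There, (8) and $\zeta\le z$ give
$$\dot X\le\Sigma+C_0|e|+(C_0-k_2)|s|.$$
Put $\alpha=k_1/(2C_0)$ and $U=|e|+\alpha X$.

*Large $k_2$.* For $k_2\ge C_0$,
$$\dot U\le-\tfrac{k_1}2|e|+\Big(\frac1{c_0}-\alpha\Big(\frac{k_2}{C_0}-1\Big)\Big)X+C\Sigma.$$
Choose $k^*\ge C_0$ so that the coefficient of $X$ is at most $-\alpha k_1/2$ for $k_2\ge k^*$. Then $\dot U\le-\frac{k_1}2U+C\Sigma$.

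*Thin maximum.* For any $k_2>0$ we have $\dot U\le C(U+\Sigma)$. On $\{s=0\}$ we have $X=0$ and $\dot U\le-k_1U$. Hence, for some $C_3>0$,
$$\dot U\le\big(-k_1+C_3\mathbf 1_{\{s\ne0\}}\big)U+C\Sigma.$$
Take $\theta=k_1/(4C_3)$, with the corresponding $\epsilon$ and $H$. By (8), at large times $\dot Y\le o(1)$ almost everywhere, and $\dot Y\le-\epsilon/2$ on the set $\{s\ne0,\ |w|\le\ell^*-\epsilon\}$. Since $Y\to0$, this set has measure $o(1)$ in $[t,t+H]$. Therefore $\{s\ne0\}$ has measure at most $2\theta H$ in every late interval of length $H$. For large $t'\le t$ it follows that
$$\int_{t'}^t\big(-k_1+C_3\mathbf 1_{\{s\ne0\}}\big)\le-\tfrac{k_1}2(t-t')+C.$$

In both cases, Grönwall's inequality and (16) give
$$U(t)\le C\exp(-k_1t/2)+C\int_{t_2}^t\exp\big(-k_1(t-\tau)/2\big)\Sigma(\tau)\,d\tau=O(E(t)).$$
This bounds $|e|$ and $X$. The bound on $\int_{t-1}^t|s|$ follows from $|s|\le(X+\Sigma)/c_0$ and (16). ∎

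### Proof of Theorem 2

*Step 1: scales.* For each $q$, choose $r$ admissible at $q$ with $r/R(q,r)\ge E(q)/2$. Put $\nu(q)=R(q,r)$ and $\rho(q)=\nu(q)\phi(q)/2\le r$. Then
$$R(q,\rho(q))\le\nu(q),\qquad\rho(q)^2\nu(q)\le1,\qquad\rho(q)^3\le\phi(q)/2\to0.$$
Pass to a subsequence along which $\nu(q)$ is nondecreasing and $D(q-j)$ converges for every $j$. Thin it out to $q_1<q_2<\cdots$ so that, with $\rho_i=\rho(q_i)$ and $\nu_i=\nu(q_i)$,
$$\rho_{i+1}\le\tfrac12\rho_i,\qquad|D(q_{i'}-j)-D(q_{i+1}-j)|\le\tfrac14\rho_i\quad(i'>i,\ 0\le j\le q_i). \tag{17}$$
Fix $0<a\le\min\{\ell_0,\,10^{-2},\,10^{-2}\gamma^{-1/2}\}$. Define
$$r_i=a\rho_i,\qquad h_i=a\nu_i^{-1/2},\qquad\lambda_1=\ell_0,\qquad\lambda_{i+1}=\lambda_i+r_i.$$
Then $r_i\le h_i\le a$, the $h_i$ are nonincreasing, and $\lambda_{i'}\le\lambda_i+2r_i$ for all $i,i'$.

*Step 2: the residual.* For integers $j\ge0$ and $\sigma\in[0,1]$, put
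$$w(j+\sigma)=\max\Big\{\ell_0-a,\ \sup_i\Big[\lambda_{i+1}-D(q_i-j)-\max\big\{|\sigma-\tfrac12|-h_i,\,0\big\}\Big]\Big\}. \tag{18}$$
We have $0\le w\le\ell_0+2a$, and $w=\ell_0-a$ for $|\sigma-\frac12|\ge4a$. So the laps join continuously, and $w$ is $1$-Lipschitz. Subadditivity gives $|w(t+j)-w(t)|\le D(j)$.

The closed loop is $\dot s=w-\kappa s-\ell\hat s$ with $s(0)=0$. Since $\dot s>0$ wherever $s<0$, we have $s\ge0$.

*Step 3: one lap.* For $\lambda\ge\ell_0$, let
$$\Pi_{j,\lambda}(\sigma)=\max_{0\le\sigma'\le\sigma}\int_{j+\sigma'}^{j+\sigma}(w-\lambda),\qquad F_j(\lambda)=\int_0^1\Pi_{j,\lambda}.$$
We use an elementary observation. Suppose that $w-\lambda\le\beta$ for $\sigma\in[\sigma_0,\sigma_0+b]$, and that $w-\lambda\le-\beta'$ on the rest of the lap, where $\beta,\beta'>0$. Then $\Pi_{j,\lambda}\le\beta b$, and $\Pi_{j,\lambda}$ vanishes outside $[\sigma_0,\sigma_0+b(1+\beta/\beta')]$. Where it is positive, the maximizing $\sigma'$ is at least $\sigma_0$.

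Apply this with $\sigma_0=\frac12-4a$, $b=8a$, $\beta=2a$ and $\beta'=a$. We obtain $\Pi_{j,\lambda}(1)=0$ and
$$0\le F_j(\lambda)-F_j(\lambda')\le(24a)^2(\lambda'-\lambda)\qquad(\lambda'\ge\lambda\ge\ell_0).$$
Since $\gamma(24a)^2\le1$, the map $\Phi_j(\lambda)=\lambda+\gamma F_j(\lambda)$ is nondecreasing.

If $s(j)=0$, integrating from the last zero of $s$ gives $s(j+\sigma)\le\Pi_{j,\ell(j)}(\sigma)$. By induction, for all $j$,
$$s(j)=0,\qquad\ell(j+1)\le\Phi_j(\ell(j)). \tag{19}$$

*Step 4: the gain stays low.* Fix $i$. Call a lap $j\in[0,q_i]$ *active* if $D(q_{i'}-j)<2r_i$ for some $i'\ge i$.

At most $R(q_i,2r_i)\le\nu_i$ laps are active through $i'=i$. A lap that is active through some $i'>i$ satisfies $D(q_{i+1}-j)<\rho_i/2$, by (17). Any two such laps $j,j'$ have $D(j-j')<\rho_i$, so there are at most $\nu_i$ of them. In total, at most $2\nu_i$ laps are active.

Let $\lambda\ge\lambda_i+r_i/4$. On an inactive lap $j\le q_i$, (18) gives $w\le\lambda_i$, so $F_j(\lambda)=0$. On every lap, $w\le\lambda_i+2r_i$, and $w\le\lambda_i$ for $|\sigma-\frac12|\ge3h_i$. The observation in Step 3, with $b=6h_i$, $\beta=2r_i$ and $\beta'=r_i/4$, gives $F_j(\lambda)\le648\,r_ih_i^2$.

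Compare (19) with the iterates of the monotone maps $\Phi_j$ started at $\lambda_i+r_i/4\ge\ell_0$. Since $\gamma a^2\le10^{-4}$,
$$\ell(q_i+1)\le\lambda_i+\tfrac14r_i+2\nu_i\cdot648\,\gamma r_ih_i^2=\lambda_i+\big(\tfrac14+1296\,\gamma a^2\big)r_i\le\lambda_i+\tfrac12r_i.$$

*Step 5: the error on lap $q_i$.* On this lap, $w\ge\lambda_i+r_i$ for $|\sigma-\frac12|\le h_i$. With $\bar\kappa=\sup\kappa$, we get $\dot s\ge r_i/2-\bar\kappa s$ on an interval of length $2h_i$. Since $s=\dot e+k_1e\ge0$,
$$(2+k_1)\max_{[q_i,q_i+1]}|e|\ \ge\ \int_{q_i}^{q_i+1}s\ \ge\ \exp(-\bar\kappa)\,r_ih_i^2\ =\ \tfrac12\exp(-\bar\kappa)\,a^3\phi(q_i).$$
This holds for every $i$. ∎

### Proof of Corollary 1

If $D(q)=0$ for some $q\ge1$, then $R(t,r)\ge t/q$. An admissible $r$ satisfies $r/R\le R^{-3/2}$, so $E(t)\le(q/t)^{3/2}$. Proposition 1 gives the matching lower bound.

For general $\omega$ and $r\le1$, divide the torus $\mathbb R^N/\mathbb Z^N$ into $\lceil1/r\rceil^N$ equal half-open cubes. The pigeonhole principle gives $R(t,r)\ge t(r/2)^N$. Hence $R\ge R^{1/N}\ge rt^{1/N}/2$, and $E(t)\le2t^{-1/N}$. Theorem 1 now gives the bounds on $e$, and those on $t_\varepsilon$ follow.

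For sharpness, note that the set of $\omega\in[0,1]^N$ with $\min_{1\le j\le q}\langle j\omega\rangle<c\,q^{-1/N}$ has measure at most $(2c)^N$. Apply Fatou's lemma and let $c\to0$. By Proposition 1, $\limsup t^{1/N}E(t)>0$ for almost every $\omega$. If $N=1$ and $\omega$ is irrational, the same holds because $\min_{1\le j<q}\langle j\omega\rangle\ge1/(2q)$ at each continued-fraction denominator $q\ge2$.

Now apply Theorem 2 with $\phi=E$. The residual (18) is quasi-periodic: at $t=j+\sigma$ we have
$$D(q_i-j)=\langle(q_i+\sigma)\omega-\omega t\rangle,$$
and (18) is constant near $\sigma=0$ and $\sigma=1$. Finally, if $|e(t_i)|>c\,t_i^{-p}$ along times $t_i\to\infty$, then $t_\varepsilon\ge t_i$ for $\varepsilon=c\,t_i^{-p}$. This proves sharpness for $t_\varepsilon$. ∎

### Proof of Corollary 2

Let $\ell=\hat\ell_2+b_0(1-1/\log(t+3))$. On a bounded solution, $\ell$ has the properties required for Lemmas 1 and 2. Since $E$ decays polynomially, Lemma 2 gives $|w|-\ell\le z\le Ct^{-c}$ for some $c>0$. Therefore
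$$\ell_\infty\ge\ell(t)+\frac{b_0}{\log(t+3)}\ge|w(t)|-Ct^{-c}+\frac{b_0}{\log(t+3)}. \tag{20}$$

If $N=0$, there are arbitrarily large $t$ with $|w(t)|=\ell^*$. For $N\ge1$ we use a theorem of Schmidt (1964). For almost every $\omega$, the number of $1\le j\le q$ with $j\omega \bmod 1$ in a box differs from $q$ times its volume by $O((\log q)^{N+2})$, uniformly over boxes. So, for large $q$, every cube of side $q^{-1/(2N)}$ contains some $j\omega$ with $q<j\le2q$. Since $W$ is Lipschitz, there are arbitrarily large $t$ with $|w(t)|\ge\ell^*-Ct^{-1/(2N)}$.

In both cases, (20) gives $\ell_\infty>\ell^*$. The first paragraph of the proof of Theorem 1 then applies.

Finally, since $e_v^\top g\,\hat e_v\ge0$, the added input contributes only a nonpositive term to the Lyapunov derivative in the proof of Theorem 1 of Verginis et al. (2021a). Hence (3) still implies that every solution is bounded. ∎
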